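# CAPS: Fixed-Penalty ADMM Pruning Freezes at the Bulk of the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

ALPS prunes a layer of a language model by running ADMM on an $\ell_0$-constrained least squares problem. Its convergence theorem sends the penalty $\rho$ to infinity, and general fixed-penalty theory requires $\rho$ to exceed the largest Hessian eigenvalue. In the reported experiments, however, the mask settles once $\rho$ is comparable to the *average* eigenvalue. We ask which part of the spectrum sets this freezing point. We show that large eigenvalues with spread eigenvectors can prevent convergence in only one way: by repeatedly exchanging a constant fraction of the mask in a single step. Capping the exchanges gives CAPS. For random eigenvectors, any spectrum and any constant density, CAPS converges for all weights and all starting points once $\rho$ is a constant multiple of the average eigenvalue. Conversely, for any Hessian and Gaussian weights, ADMM with high probability has no fixed point when $\rho$ is a fixed factor below the smallest eigenvalue. For a nearly flat bulk with arbitrarily large outliers, the threshold of unmodified ADMM from its standard start is the bulk eigenvalue.

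## 1 Introduction

One-shot pruning replaces each weight matrix of a trained network by a sparse matrix with nearly the same output on calibration data. ALPS (Meng et al., 2024) does this with ADMM, which alternates a linear solve with a projection onto sparse matrices. The method is sensitive to its penalty $\rho$. In Appendix B.2.1 of that paper, about 7% of the support keeps changing at every iteration when $\rho=0.3$, whereas the rate quickly falls below 0.1% when $\rho=3$.

Existing theory does not account for a transition at this scale. ALPS normalizes the $n\times n$ Hessian to have unit diagonal. The eigenvalues of such a matrix average to 1, but the largest, $\lambda_1$, can be of order $n$. The theorem of Meng et al. needs $\sum_t1/\rho_t<\infty$, and its constant is exponential in $\lambda_1$. General fixed-penalty results need $\rho>\lambda_1$.

This paper asks: **is the penalty at which the mask freezes set by the top of the spectrum or by its bulk?** We work at constant density, as in pruning, and do not assume that the weights are close to sparse.

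**Contributions.**

1. We give a deterministic convergence criterion that does not involve $\lambda_1$ (Theorem 1).
2. For random eigenvectors and a penalty of the order of the average eigenvalue, ADMM either converges or makes macroscopic mask changes infinitely often. With a cap on these changes it always converges (Theorem 2). For spread eigenvectors in general, the cap cannot be dropped: on one Hessian it lowers the required penalty from at least $(n+1)/2$ to any constant above $1/2$ (Proposition 1).
3. For Gaussian weights, a penalty below the spectrum leaves no fixed point to converge to (Theorem 3). For a nearly flat bulk, we obtain a sharp threshold for unmodified ADMM (Theorem 4).

## 2 Related Work

**ADMM in pruning.** Boža (2024) uses ADMM to refit weights on a given mask, which is a convex problem. ALPS also optimizes the mask. Its extension to sparse plus low-rank compression (Makni et al., 2026) retains the assumption $\sum_t1/\rho_t<\infty$.

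**Nonconvex splitting with a fixed penalty.** Li and Pong (2015) and Wang et al. (2019) prove convergence for penalties that are large relative to the smoothness constant. Li and Pong also exhibit a limit cycle for nonconvex ADMM. Themelis and Patrinos (2020) give the tight general condition, which for a convex quadratic is $\rho>\lambda_1$; they update the blocks in the opposite order to ALPS. Lin et al. (2026) allow two nonsmooth blocks, again with a sufficiently large penalty. Our Lyapunov function is modeled on the merit functions in this literature. It need not decrease when $\rho<\lambda_1$, and our main step is to bound its total increase. To our knowledge, no earlier global result for this problem at constant density allows a fixed penalty independent of $\lambda_1$.

**Sparse recovery.** Song and Xia (2016) analyze ADMM-derived thresholding methods under restricted isometry. In our setting restricted eigenvalues can be of order $\lambda_1$, and there is no sparse signal to recover. The fixed points we study are the $L$-stationary points of Beck and Eldar (2013), with $L=\rho$. Limiting support changes is the partial hard thresholding idea of Jain et al. (2011). Treating a slowly changing system as locally constant is classical in control (Desoer, 1969).

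## 3 CAPS: Convergence with a Small Fixed Penalty

### 3.1 Problem formulation

Let $\hat w\in\mathbb R^n$ be a column of the dense weights. Let $H\succ0$ be the Gram matrix of the activations plus the ridge, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $k<n$, the pruning problem is

$$\min_x\ f(x)=\tfrac12\|x-\hat w\|_H^2\quad\text{s.t.}\quad\|x\|_0\le k.$$

We write $\|x\|_A^2=x^\top Ax$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $A_{SS}$ is a principal submatrix. Matrix norms are spectral.

Put $K=H(H+\rho I)^{-1}$, so that $0\prec K\prec I$. With $u_t$ the multiplier divided by $\rho$, the ALPS iteration at a fixed penalty is

$$
\begin{aligned}
W_{t+1}&=K\hat w+(I-K)(D_t-u_t),& z_{t+1}&=W_{t+1}+u_t,\\
D_{t+1}&=(z_{t+1})_{S_{t+1}},& u_{t+1}&=z_{t+1}-D_{t+1}.
\end{aligned}\tag{1}
$$

In *ADMM*, the mask $S_t$ holds $k$ entries of $z_t$ of largest magnitude. The initialization of ALPS gives $z_1=\hat w$, with $S_1$ its $k$ largest entries. We call this the *standard start*.

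More generally, a *run* starts from any $(z_1,S_1)$, with $D_1=(z_1)_{S_1}$ and $u_1=z_1-D_1$. It follows (1) with any masks satisfying

$$\|(z_t)_{S_t}\|\ge\|(z_t)_{S_{t-1}}\|.\tag{2}$$

The pruned set is $T_t=S_t^c$, and the changed set is $E_t=S_t\triangle S_{t-1}$. A run *converges* if $(W_t,D_t,u_t)$ does.

### 3.2 A convergence criterion

**Theorem 1.** *Write $K=\kappa I+B$ with $0\le\kappa<1/2$ and $B\succeq0$. Put $\sigma=1-2\kappa$ and $c_0=10^{-10}$. Suppose that, for some $\gamma\in(0,1]$, a run satisfies*

$$\text{(A)}\ \ \|K_{T_tT_t}\|\le1-\gamma\ \ (t\ge1),\qquad\text{(B)}\ \ \|B_{E_tE_t}\|\le c_0\gamma^3\sigma^4\ \ (t\ge2).$$

*Then the run converges. The common limit $\bar D$ of $W_t$ and $D_t$ minimizes $f$ on every mask that occurs infinitely often. From the standard start,*

$$\sum_{t\ge1}\|W_{t+1}-D_t\|^2\le\frac{84}{\gamma}\,\|\hat w-D_1\|^2.$$

The proof is in Appendix A. Condition (A) says that no direction of high curvature lies almost entirely in the pruned set. Condition (B) says that the coordinates exchanged in one step barely meet such directions. Since $K\prec I$, both can hold for arbitrarily large $\lambda_1$. The total number of exchanges is unrestricted.

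### 3.3 Capping the exchanges

Condition (B) suggests the following change to ADMM, which we call CAPS (**C**apped **A**DMM **P**runing in one **S**hot).

> **Algorithm 1: one iteration of CAPS with cap $s\ge1$**
>
> 1. Compute $W_{t+1}$ and $z_{t+1}$ by (1). Let $S'$ hold $k$ entries of $z_{t+1}$ of largest magnitude.
> 2. If $|S'\setminus S_t|\le s$, set $S_{t+1}=S'$.
> 3. Otherwise, form $S_{t+1}$ from $S_t$ by adding the $s$ largest entries of $S'\setminus S_t$ and removing the $s$ smallest entries of $S_t\setminus S'$.
> 4. Compute $D_{t+1}$ and $u_{t+1}$ by (1).

CAPS satisfies (2), and $|E_t|\le2s$.

We say that $H$ has *random eigenvectors* if $H=Q\operatorname{Diag}(\lambda_1,\dots,\lambda_n)Q^\top$ with $Q$ uniform on the orthogonal group. Any Hessian takes this form after a uniformly random rotation of the inputs, with sparsity then imposed in the rotated basis. Random rotations are common in quantization (Chee et al., 2023).

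**Theorem 2.** *For every $p\in(0,1)$ there are $\varepsilon,C>0$ with the following property. Let $H$ have random eigenvectors and any positive spectrum. With probability at least $1-Ce^{-n/C}$, the following hold simultaneously for all $\rho\ge C\lambda_{\lceil\varepsilon n\rceil}$, all $k\ge pn$, all $\hat w$ and all starts.*

*(a) ADMM either converges or has $|E_t|>\varepsilon n$ for infinitely many $t$.*

*(b) CAPS with $s\le\varepsilon n/2$ converges. If $\hat w$ has no zero entry, the mask is eventually constant and the limit is a fixed point of uncapped ADMM.*

*If $\lambda_n\ge\xi\operatorname{tr}(H)/n$, then (a) and (b) also hold for the normalized Hessian $\operatorname{Diag}(H)^{-1/2}H\operatorname{Diag}(H)^{-1/2}$ and all $\rho\ge C$, with $\varepsilon$ and $C$ depending only on $p$ and $\xi$.*

The proof is in Appendix B. Since $\lambda_{\lceil\varepsilon n\rceil}\le\operatorname{tr}(H)/(\varepsilon n)$, a constant multiple of the average eigenvalue always suffices. The condition on $\lambda_n$ holds whenever the ridge is at least a fixed fraction of the mean diagonal entry.

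**Computational cost.** CAPS adds two selection steps to an ADMM iteration. The matrix $K$ is computed once.

**Whole layers and other sparsity patterns.** A layer is the same problem with Hessian $I\otimes H$, and the norms in (A) and (B) become maxima over columns. Projection onto any fixed family of masks satisfies (2). Hence Theorem 2(a), with changes counted per column, holds for any number of columns and for N:M sparsity. It also holds for a global budget, provided every column eventually keeps at least $pn$ weights.

## 4 Sharpness of the Results

### 4.1 Macroscopic exchanges can persist

**Proposition 1.** *Let $n=2k$ and $H=\frac12(I+\mathbf 1\mathbf 1^\top)$. This matrix has unit diagonal, $\lambda_1=(n+1)/2$, and all other eigenvalues equal to $1/2$.*

*(a) For every $0<\rho<\lambda_1$, ADMM has a cycle of period two for some $\hat w$.*

*(b) For every $\rho>1/2$ there is $\varepsilon>0$, independent of $n$, such that CAPS with $s\le\varepsilon n$ converges for all $\hat w$ and all starts.*

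The proof is in Appendix B.3.

### 4.2 No fixed point below the spectrum

**Theorem 3.** *Fix $p\in(0,1/2]$ and $\theta\in(0,1)$. Let $H\succ0$ be arbitrary, $pn\le k\le(1-p)n$, and $\hat w\sim N(0,I)$. With probability at least $1-Ce^{-n/C}$, where $C=C(p,\theta)$, ADMM has no fixed point for any $\rho\le\theta\lambda_n$. In particular, it converges from no start.*

The proof is in Appendix C. When $\lambda_n\ge\xi\operatorname{tr}(H)/n$, the penalties in Theorems 2 and 3 differ by a factor depending only on the density and on $\xi$.

### 4.3 A sharp threshold for unmodified ADMM

**Theorem 4.** *Fix $p\in(0,1)$ and a positive $\rho\ne1$. There is $\varepsilon>0$ with the following property. Let $k=\lceil pn\rceil$, let $H$ have random eigenvectors and*

$$1\le\lambda_n\le\lambda_{\lceil\varepsilon n\rceil}\le1+\varepsilon,$$

*and let $\hat w\sim N(0,I)$ be independent of $H$. As $n\to\infty$, the probability that ADMM converges from the standard start tends to 1 if $\rho>1$ and to 0 if $\rho<1$.*

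The proof is in Appendix D. The top $\lceil\varepsilon n\rceil-1$ eigenvalues are unrestricted.

Meng et al. state their ridge as $0.01\operatorname{tr}(X^\top X)$, where $X$ holds the activations. After dividing $H$ by this ridge, $1\le\lambda_j\le1+100/j$. For that choice and large $n$, the spectral hypothesis therefore holds for every $X\neq0$.

## 5 Conclusion

When the top eigenvectors are spread, the bulk of the spectrum determines the penalty needed to freeze a pruning mask. Outliers matter only through macroscopic exchanges, which a cap removes.

Our constants are dimension-free but too conservative to certify $\rho=3$ on a given layer, and we report no experiments. For a bulk that is far from flat, we have not determined whether unmodified ADMM avoids macroscopic exchanges from the standard start with random weights.

## A Proof of Theorem 1

For $t\ge1$ define

$$y_t=D_t-u_t,\qquad r_t=K(\hat w-y_t),\qquad v_t=z_{t+1}-z_t=W_{t+1}-D_t.$$

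From (1) and $H(I-K)=\rho K$,

$$z_{t+1}=D_t+r_t,\qquad\nabla f(W_{t+1})=-\rho r_t,\qquad f(W_{t+1})=\tfrac\rho2\|\hat w-y_t\|^2_{K(I-K)}.\tag{3}$$

For $t\ge2$ put $\Delta_t=D_t-D_{t-1}$, $d_t=y_t-y_{t-1}$ and $b_t=\|d_t\|_B$. Since $B\preceq I$, we have $\|Bd_t\|\le b_t$. Taking differences in $y_t=2D_t-z_t$ and in (3) gives

$$d_t=2\Delta_t-v_{t-1},\qquad v_t=\Delta_t-Kd_t,\qquad\sigma d_t=2v_t-v_{t-1}+2Bd_t,\tag{4}$$

where the third identity follows from the first two. Define

$$\Phi_t=f(W_{t+1})/\rho+\langle r_t,v_t\rangle,\qquad\Psi_t=4\sigma\Phi_t+(1+4\kappa)\|v_t\|^2,$$

and let $\mathcal V_m=\sum_{t=1}^m\|v_t\|^2$ and $\mathcal B_m=\sum_{t=2}^mb_t^2$. We use two lemmas, proved in Sections A.1 and A.2.

**Lemma 1.** *Every run satisfies $\Psi_t-\Psi_{t-1}\le-\|v_{t-1}\|^2+14b_t^2$ for $t\ge2$.*

**Lemma 2.** *Under (A) and (B), $14\mathcal B_m\le\frac49\mathcal V_m+\frac{29}\gamma\|v_1\|^2$ for $m\ge2$.*

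Let $\Sigma_S$ be the diagonal matrix with entries $1$ on $S$ and $-1$ elsewhere. By (3), $z_{t+1}=F_{S_t}(z_t)$, where

$$F_S(z)=\tfrac12z+\tfrac12(I-2K)\Sigma_Sz+K\hat w.$$

Each $F_S$ is a contraction with factor $q=\frac12(1+\|I-2K\|)<1$. Thus $\|z_{t+1}\|\le q\|z_t\|+\|\hat w\|$, and all the iterates, including $\Psi_t$, are bounded. Summing Lemma 1 and applying Lemma 2 gives

$$\tfrac12\mathcal V_m\le\Psi_1-\Psi_m+\|v_m\|^2+\tfrac{29}\gamma\|v_1\|^2.$$

Hence $\mathcal V_\infty$ and $\mathcal B_\infty$ are finite. So $v_t\to0$, and $\Delta_t\to0$ by (4).

The point $z_t$ lies within $\|v_t\|/(1-q)$ of the fixed point of $F_{S_t}$. It therefore approaches a finite set with steps tending to zero, and so converges to some $\bar z$. Likewise $D_t$ approaches the finite set $\{\bar z_S\}_S$ with steps tending to zero, and converges to some $\bar D$.

It follows that $W_t\to\bar D$ and $u_t=r_t-v_t\to-\nabla f(\bar D)/\rho$. If a mask occurs infinitely often, then $\bar D$ is supported on it and $\nabla f(\bar D)$ vanishes on it. This proves the optimality claim. Letting $m\to\infty$ above gives

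$$\tfrac12\mathcal V_\infty\le\Psi_1-\tfrac{4\sigma}{\rho}f(\bar D)+\tfrac{29}\gamma\|v_1\|^2.\tag{5}$$

At the standard start, $\hat w-y_1=2u_1$, $r_1=2Ku_1$ and $v_1=(2K-I)u_1$. So $\|v_1\|\le\|u_1\|$, $f(W_2)/\rho\le\frac12\|u_1\|^2$ and $\Psi_1\le13\|u_1\|^2$. Now (5) gives $\mathcal V_\infty\le84\|u_1\|^2/\gamma$. ∎

### A.1 Proof of Lemma 1

Write $d=d_t$ and $\Delta=\Delta_t$. By (2),

$$\|z_t-D_t\|\le\|z_t-(z_t)_{S_{t-1}}\|\le\|z_t-D_{t-1}\|.$$

This reads $\|r_{t-1}-\Delta\|\le\|r_{t-1}\|$, that is, $\langle r_{t-1},\Delta\rangle\ge\frac12\|\Delta\|^2$.

We have $W_{t+1}-W_t=(I-K)d=\Delta+v_t-v_{t-1}$ and $r_t=r_{t-1}-Kd$. Expanding $f$ at $W_t$ and using $v_t=\Delta-Kd$,

$$
\begin{aligned}
\Phi_t-\Phi_{t-1}&=-\langle r_{t-1},\Delta\rangle+\tfrac12\|d\|^2_{K(I-K)}-\langle Kd,v_t\rangle\\
&\le-\|\Delta\|^2+\tfrac12\|v_t\|^2+\tfrac12\|d\|_K^2.
\end{aligned}
$$

Let $\tilde v=\Delta-\kappa d=v_t+Bd$. Since $v_{t-1}=2\Delta-d$, expanding the squares gives

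$$4\sigma\|\Delta\|^2-2\sigma\kappa\|d\|^2=4\|\tilde v\|^2-2\kappa\|v_{t-1}\|^2.$$

Using $\|d\|_K^2=\kappa\|d\|^2+b_t^2$ and $2\sigma+1+4\kappa=3$, we obtain

$$\Psi_t-\Psi_{t-1}\le3\|v_t\|^2-4\|\tilde v\|^2-(1+2\kappa)\|v_{t-1}\|^2+2\sigma b_t^2.$$

Finally, $3\|v_t\|^2\le3(\|\tilde v\|+b_t)^2\le4\|\tilde v\|^2+12b_t^2$. ∎

### A.2 Proof of Lemma 2

Over a short window, the coordinates whose status does not change behave like ADMM on a fixed mask, which damps motion in directions of high curvature. The other coordinates perturb them only weakly.

**A fixed mask.** Let $S,T$ be disjoint, $\|K_{TT}\|\le1-\gamma$, and $x=x_S+x_T$. Then

$$\|x_S-Kx\|^2\le\|x\|^2-\|x_S\|_K^2-\gamma\|x_T\|^2\le\|x\|^2-\gamma\|x\|_K^2.\tag{6}$$

For the first inequality, $K^2\preceq K$ bounds the left side by $\|x_S\|^2-\|x_S\|_K^2+\|x_T\|_K^2$. For the second, Cauchy–Schwarz gives

$$\|x\|_K\le\|x_S\|_K+\sqrt{1-\gamma}\,\|x_T\|\le\gamma^{-1/2}\big(\|x_S\|_K^2+\gamma\|x_T\|^2\big)^{1/2}.$$

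**One window.** Put $J=\lceil128/\gamma\rceil$ and $\zeta=(Jc_0\gamma^3\sigma^4)^{1/2}\le\gamma\sigma^2/8000$. Let $\mathcal I=\{a+1,\dots,a'\}$ be an interval with $a\ge1$ and at most $J$ elements. Let $E=\bigcup_{t\in\mathcal I}E_t$ and $R=E^c$.

Partition $E$ into at most $J$ pieces, each contained in some $E_t$. By (B) and Cauchy–Schwarz, $\|h_E\|_B\le\zeta\|h_E\|$ for every vector $h$.

The masks $S_a,\dots,S_{a'}$ agree on $R$. Let $S$ and $T$ be the kept and pruned parts of $R$, so that (6) applies by (A). Fix $t\in\mathcal I$ and put $x=(d_t)_R$. On $S$ we have $\Delta_t=v_{t-1}=d_t$. On $T$ we have $\Delta_t=0$ and $v_{t-1}=-d_t$. Hence

$$\|(v_{t-1})_R\|=\|x\|,\qquad(v_t)_R=\big(x_S-Kx-B(d_t)_E\big)_R.$$

By (6) and $B\preceq K$,

$$\|(v_t)_R\|^2\le\|x\|^2-\gamma\|x\|_B^2+2\zeta\|x\|\,\|(d_t)_E\|+\zeta^2\|(d_t)_E\|^2.$$

The last two terms sum to at most $2\zeta\|d_t\|^2$. Also $\frac12b_t^2\le\|x\|_B^2+\zeta^2\|d_t\|^2$. Therefore

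$$\tfrac\gamma2b_t^2\le\|(v_{t-1})_R\|^2-\|(v_t)_R\|^2+3\zeta\|d_t\|^2.$$

The set $R$ is the same throughout the window, so the sum telescopes:

$$\tfrac\gamma2\sum_{t\in\mathcal I}b_t^2\le\|v_a\|^2+3\zeta\sum_{t\in\mathcal I}\|d_t\|^2.\tag{7}$$

**All windows.** Sum (7) over $\mathcal I=\{j+1,\dots,j+J\}\cap\{2,\dots,m\}$ for $j=2-J,\dots,m-1$. Each $t$ lies in exactly $J$ windows. The value $a=1$ occurs $J$ times, and every other value at most once. Dividing by $\gamma J/2$,

$$\mathcal B_m\le\frac2\gamma\|v_1\|^2+\frac{\mathcal V_m}{64}+\frac{6\zeta}\gamma\sum_{t=2}^m\|d_t\|^2.$$

By (4), $\sigma^2\sum_{t=2}^m\|d_t\|^2\le(3\sqrt{\mathcal V_m}+2\sqrt{\mathcal B_m})^2\le13(\mathcal V_m+\mathcal B_m)$. The last term above is thus at most $(\mathcal V_m+\mathcal B_m)/64$. Rearranging gives $63\mathcal B_m\le2\mathcal V_m+128\|v_1\|^2/\gamma$, which implies the lemma. ∎

## B Proofs of Theorem 2 and Proposition 1

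Call a subspace $U$ *$(p,\alpha;\varepsilon,\beta)$-spread* if every $x\in U$ satisfies

$$\|x_S\|^2\ge\alpha\|x\|^2\ \text{ for }|S|\ge pn,\qquad\|x_E\|^2\le\beta\|x\|^2\ \text{ for }|E|\le\varepsilon n.$$

**Lemma 3.** *Let $\Pi$ be the orthogonal projector onto such a subspace. Suppose $H\preceq\ell I+M\Pi$ for some $\ell>0$ and $M\ge0$, and let $\rho\ge\ell$. Write $K=\kappa I+B$ with $B\succeq0$. Then, for $|T|\le(1-p)n$ and $|E|\le\varepsilon n$,*

$$\|K_{TT}\|\le1-\frac\alpha2,\qquad\|B_{EE}\|\le\frac\ell{\ell+\rho}-\kappa+\beta.$$

**Lemma 4.** *For every $p\in(0,1)$ there is $\alpha>0$ such that, for every $\beta>0$, there are $\varepsilon,C>0$ with the following property. A uniformly random subspace of dimension at most $\varepsilon n$ is $(p,\alpha;\varepsilon,\beta)$-spread with probability at least $1-Ce^{-n/C}$.*

To prove Theorem 2, take $\alpha$ from Lemma 4. Set $\kappa=0$, $\gamma=\alpha/2$ and $\beta=c_0\gamma^3/2$, and take the corresponding $\varepsilon$. The span $U$ of the first $\lceil\varepsilon n\rceil-1$ columns of $Q$ is spread with the stated probability.

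With $\ell=\lambda_{\lceil\varepsilon n\rceil}$ we have $H\preceq\ell I+\lambda_1\Pi$. For $\rho\ge\ell/\beta$, Lemma 3 gives (A) and (B) for every run with $|S_t|\ge pn$ and $|E_t|\le\varepsilon n$. Theorem 1, applied to a tail of the run, proves (a). It also proves the convergence in (b).

Suppose that CAPS changes the mask at time $t$. The largest entering entry is at least as large in magnitude as every entry of $z_t$ outside $S_t$, so $\|u_t\|_\infty\le\|\Delta_t\|_\infty$. If this happens infinitely often, then $u_t\to0$ and $\bar D=\hat w$. That is impossible when $\hat w$ has no zero entry, since $k<n$. Once the mask is constant, $S'=S_t$ in Algorithm 1, so the limit is a fixed point of ADMM.

For the normalized Hessian, scale $H$ so that $\operatorname{tr}H=n$, and let $\Gamma=\operatorname{Diag}(H)^{-1/2}$. Then $\Gamma_{ii}^2\le1/\xi$ for all $i$, and $\Gamma_{ii}^2\ge p/2$ for all but $pn/2$ indices. If $U$ is $(p/2,\alpha;\varepsilon,\beta)$-spread, then for $x\in U$, $|S|\ge pn$ and $|E|\le\varepsilon n$,

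$$\tfrac{p\alpha}2\|x\|^2\le\|(\Gamma x)_S\|^2\le\|\Gamma x\|^2\le\tfrac1\xi\|x\|^2,\qquad\|(\Gamma x)_E\|^2\le\tfrac\beta\xi\|x\|^2.$$

So $\Gamma U$ is $(p,\alpha';\varepsilon,\beta/\alpha')$-spread, with $\alpha'=\xi p\alpha/2$. Moreover, $\Gamma H\Gamma\preceq(\varepsilon\xi)^{-1}I+\lambda_1\Gamma\Pi\Gamma$, and the last term has range $\Gamma U$. Choose $\beta$ so that $\beta/\alpha'=c_0(\alpha'/2)^3/2$, and repeat the argument above with $\ell=(\varepsilon\xi)^{-1}$. ∎

### B.1 Proof of Lemma 3

Let $\kappa_\ell=\ell/(\ell+\rho)\le1/2$. Inversion reverses the semidefinite order, so

$$I-K=\rho(H+\rho I)^{-1}\succeq(1-\kappa_\ell)(I-\Pi).\tag{8}$$

For any index set $A$, the norm $\|\Pi_{AA}\|$ is the maximum of $\|x_A\|^2$ over $x\in U$ with $\|x\|\le1$. Thus $\|\Pi_{TT}\|\le1-\alpha$ and $\|\Pi_{EE}\|\le\beta$. Restricting (8) to $T$ and to $E$ gives the two bounds. ∎

### B.2 Proof of Lemma 4

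We use the following consequence of concentration on the sphere and a net argument (Milman and Schechtman, 1986, Chapter 2). For each $\delta>0$ there are $c,C>0$ such that a 1-Lipschitz function on the unit sphere stays within $\delta$ of its median on all unit vectors of a random subspace of dimension at most $cn$, with probability at least $1-Ce^{-cn}$.

The functions $\phi(x)=\min_{|S|\ge pn}\|x_S\|$ and $\psi(x)=\max_{|E|\le\varepsilon_1n}\|x_E\|$ are 1-Lipschitz. Represent a random unit vector as a normalized Gaussian vector. By the law of large numbers, the median of $\phi$ tends to a positive limit, which we call $3\sqrt\alpha$. The median of $\psi$ tends to a limit that is below $\sqrt\beta/3$ when $\varepsilon_1$ is small.

Apply the cited result with $\delta=\min(\sqrt\alpha,\sqrt\beta/2)$ and take $\varepsilon=\min(\varepsilon_1,c)$. Enlarging $C$ covers small $n$. ∎

### B.3 Proof of Proposition 1

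(a) Write $(a,b)$ for the vector equal to $a$ on the first $k$ coordinates and $b$ on the rest. On such vectors, $K$ multiplies $a+b$ by $g=\lambda_1/(\lambda_1+\rho)>1/2$, and multiplies $a-b$ by $\kappa=1/(1+2\rho)$. Put

$$q=\frac{2-g}{1+g}\in(0,1),\qquad h=\frac{q+\kappa(1-q)}{2\kappa},\qquad\hat w=(h,-h).$$

If $z_t=(1,-q)$, then $D_t=(1,0)$ and $y_t=(1,q)$. By (3), the two values of $z_{t+1}$ have sum $1-g(1+q)=q-1$ and difference $1+2\kappa h-\kappa(1-q)=q+1$. Hence $z_{t+1}=(q,-1)$. The involution $(a,b)\mapsto(-b,-a)$ preserves the problem and maps $z_t$ to $z_{t+1}$, so $z_{t+2}=z_t$.

(b) The span of $\mathbf 1$ is $(\frac12,\frac12;2\varepsilon,2\varepsilon)$-spread. Lemma 3 with $\ell=1/2$ and $\kappa=1/(1+2\rho)<1/2$ gives (A) with $\gamma=1/4$, and $\|B_{E_tE_t}\|\le2\varepsilon$. Theorem 1 applies when $2\varepsilon\le c_0\sigma^4/64$. ∎

## C Proof of Theorem 3

We compare the event that a mask is a fixed point with a slightly weaker event. The weaker events are disjoint across masks, which avoids a union bound of size $\binom nk$.

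Let $G=\lambda_nH^{-1}$, so that $0\prec G\preceq I$. For a mask $S$ of size $k$ with complement $T$, there is a unique decomposition

$$\hat w=D+Gg,\qquad D=D_S,\quad g=g_T.$$

The vector $g$ solves $G_{TT}g_T=\hat w_T$, so it depends only on $\hat w_T$. Put $m=\|g\|_\infty$ and define the events

$$A_S=\{m\le\theta\min\nolimits_{i\in S}|D_i|\},\qquad A_S'=\{m<\min\nolimits_{i\in S}|D_i|\}.$$

A fixed point with mask $S$ satisfies $\rho u=H(\hat w-D)$ and $\|u\|_\infty\le\min_S|D_i|$. Then $g=\rho u/\lambda_n$, so $A_S$ holds if $\rho\le\theta\lambda_n$.

**The events $A'_S$ are disjoint.** Suppose they hold for $S\ne S'$, with decompositions $(D,g)$ and $(D',g')$. Pair each $i\in S\setminus S'$ with a distinct $j\in S'\setminus S$. Then $|g'_i|<|D'_j|$ and $|g_j|<|D_i|$. Since $G^{-1}(D-D')=g'-g$ and $G^{-1}\succeq I$,

$$\|D-D'\|^2\le\langle D,g'\rangle+\langle D',g\rangle<\sum_{(i,j)}2|D_i||D'_j|\le\|D-D'\|^2,$$

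a contradiction. Hence $\sum_S\Pr(A'_S)\le1$.

**The scale $m$ is bounded above and below.** Let $\mathcal G$ be the event that $\|\hat w\|\le2\sqrt n$ and at most $pn/2$ entries of $\hat w$ have magnitude below $p/4$. By Chernoff bounds, its complement has exponentially small probability. On $\mathcal G$,

$$m\sqrt n\ge\|Gg\|\ge\|\hat w_T\|\ge m_0\sqrt n,\qquad m_0=(p^3/32)^{1/2}.$$

Also $\|Gg\|^2\le\langle g,Gg\rangle=\langle g,\hat w\rangle\le2mn$. On $\mathcal G\cap A_S$ this gives $m\sqrt{pn}\le\|D\|\le2\sqrt n+\sqrt{2mn}$. So $m\le m_1$ for a constant $m_1$ depending only on $p$.

**Comparison.** Condition on a value of $\hat w_T$ for which $m\in[m_0,m_1]$. The variables $D_i$, $i\in S$, are independent Gaussians with variance 1 and means $-(Gg)_i$. Since $\|Gg\|^2\le m_1^2n$, at least $k/2$ of these means have magnitude at most $m_1\sqrt{2/p}$.

For each such index, $\Pr(m<|D_i|<m/\theta)\ge c$ for some $c=c(p,\theta)>0$. Therefore

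$$\Pr(|D_i|\ge m/\theta)\le(1-c)\Pr(|D_i|>m).$$

For the other indices this holds without the factor $1-c$. Multiplying over $i$ and integrating over $\hat w_T$ gives $\Pr(A_S\cap\mathcal G)\le(1-c)^{k/2}\Pr(A'_S)$. Summing over $S$ proves the probability bound.

Finally, the limit of a convergent ADMM run, together with any mask that occurs infinitely often, is a fixed point. ∎

## D Proof of Theorem 4

For $\rho<1$, condition on $H$ and apply Theorem 3. Now let $\rho>1$. We follow ADMM through its initial transient, continue with CAPS, and show that the cap is never used. Constants $C$ depend only on $p$ and $\rho$.

**Setup.** Take $\kappa=1/(1+\rho)$, $\gamma=\alpha/2$ with $\alpha$ from Lemma 4, and $\beta=c_0\gamma^3\sigma^4/2$. Let $\varepsilon_0<p$ be admissible in Lemma 4 for this $\beta$, and set $s=\lfloor\varepsilon_0n/2\rfloor$.

Let $\varepsilon\le\min(\varepsilon_0,\beta,\rho-1)$, and let $\Pi$ project onto the first $\lceil\varepsilon n\rceil-1$ columns of $Q$. By (8) with $\ell=1+\varepsilon$, we have $0\preceq B\preceq\varepsilon I+\Pi$. By Lemmas 3 and 4, with probability tending to 1, every CAPS run with cap $s$ satisfies (A) and (B).

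Let $S=S_1$, $e=\hat w-\hat w_S$ and $\tau=\min_S|\hat w_i|$. With probability tending to 1,

$$\tau\ge1/C,\qquad\sum\nolimits_i\hat w_i^4\le4n,\qquad\|\Pi e\|^2\le2\varepsilon\|e\|^2.$$

The last bound uses the independence of $\Pi$ and $e$. Consequently $\|\hat w_E\|^2\le2\sqrt{n|E|}$ for every set $E$, and $\|e\|_B^2\le6\varepsilon n$. The rest of the proof is deterministic on these events.

**The transient.** Define $\theta_1=1$ and $\theta_{t+1}=\kappa(1+\theta_t)$. This sequence decreases to $1/\rho$. We claim that, for each fixed $t$, ADMM satisfies

$$z_t=\hat w_S+\theta_te+o(\sqrt n),\qquad D_t=\hat w_S+o(\sqrt n).\tag{9}$$

Here $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n$, and vector errors are measured in norm.

The claim is exact at $t=1$. If it holds at $t$, then $\hat w-y_t=(1+\theta_t)e+o(\sqrt n)$. Since $Be=o(\sqrt n)$, (3) gives the formula for $z_{t+1}$.

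As $\theta_{t+1}\le2\kappa$, every entry of $\hat w_S+\theta_{t+1}e$ on $S$ exceeds every entry off $S$ in magnitude by at least $\sigma\tau$. Each pair exchanged between $S$ and $S_{t+1}$ thus requires an error of at least $\sigma\tau/2$ in one of its two coordinates. Hence $|S_{t+1}\triangle S|=o(n)$. The bound on $\|\hat w_E\|$ then gives the formula for $D_{t+1}$, which proves (9).

By (3) and (9), we have $v_t=(\theta_{t+1}-\theta_t)e+o(\sqrt n)$, $r_t=\theta_{t+1}e+o(\sqrt n)$, and

$$f(W_{t+1})=\tfrac12\rho\kappa(1-\kappa)(1+\theta_t)^2\|e\|^2+o(n).$$

The factor $\rho\kappa(1-\kappa)(1+\theta_t)^2$ tends to 1. Given $\delta\in(0,1)$, we can therefore choose first $t_0$ and then $\varepsilon$ so that

$$\|z_{t_0}\|\le2\sqrt n,\qquad\|v_{t_0}\|^2\le\delta n,\qquad\Psi_{t_0}\le\tfrac{2\sigma}\rho\|e\|^2+\delta n.$$

**The capped continuation.** Run CAPS from $(z_{t_0},S_{t_0})$. By Theorem 1 it converges to a $k$-sparse vector $\bar D$. Since $H\succeq I$, we have $f(\bar D)\ge\frac12\|e\|^2$. Thus (5) and Lemma 2, applied to this run, give $\mathcal V_\infty+\mathcal B_\infty\le C\delta n$. By (4) and Lemma 1, for all $t>t_0$,

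$$\|v_t\|^2+\|\Delta_t\|^2\le C\delta n,\qquad\Psi_t\le\tfrac{2\sigma}\rho\|e\|^2+C\delta n.$$

The first inequality of (6), with $x=y_t$, gives

$$\|z_{t+1}\|\le\sqrt{1-\min(\kappa,\gamma)}\,\|z_t\|+\|\hat w\|.$$

Hence $\|z_t\|$ and $\|r_t\|$ are at most $C\sqrt n$. The definition of $\Psi_t$ now yields $2f(W_{t+1})\le\|e\|^2+C\sqrt\delta\,n$. Using $H\succeq I$ and $D_t=W_{t+1}-v_t$,

$$\|D_t-\hat w\|^2\le\|e\|^2+C\sqrt\delta\,n.$$

**The cap is never used.** Suppose that $s$ coordinates enter at some time $t>t_0$. On these coordinates $D_t=\Delta_t$. Setting them to zero gives a $(k-s)$-sparse vector within squared distance $\|e\|^2+C\sqrt\delta\,n$ of $\hat w$. Every such vector is at squared distance at least $\|e\|^2+s\tau^2$ from $\hat w$.

Since $s\tau^2\ge n/C$ for large $n$, this is impossible once $\delta$ is small enough in terms of $p$ and $\rho$. The continuation therefore coincides with ADMM, and so ADMM converges. ∎
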